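# OPTIMAL ORDER OF FEASIBLE SUBSPACE SEARCH METHODS FOR SIGN-CONSTRAINED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei's subspace search method minimizes a sign-constrained least squares function over each of $l$ blocks in parallel and then takes a damped step. We determine how much can be gained from the same subproblems. The methods considered keep all their points feasible and choose each block in the affine hull of its initial value and its earlier subproblem solutions. Steplengths and memory are otherwise unrestricted.

Under quadratic growth with constant $\mu\le 1/2$ in the block norm, the worst-case number of rounds needed to reduce the error by a factor $\varepsilon\le1/4$ has exact order $\sqrt l\,\mu^{-1}\log(1/\varepsilon)$. The lower bound comes from examples whose size grows with the number of rounds. The upper bound is attained by a new algorithm, which saves a factor of order $\sqrt l$ over every constant steplength in the worst case. A matching pair of bounds is also proved without the growth condition. For strongly convex problems whose subproblem constraints stay inactive, the optimal convergence factor is found in closed form.

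*Key words:* Subspace search method, Nonnegative least squares, Lower bound, Polynomials with nonnegative coefficients.

## 1. Introduction

We study the problem

$$\min\ r(x)=\tfrac12\Big\|\sum_{i=1}^l A_ix_i-b\Big\|^2\qquad \text{s.t.}\quad x\in X=X_1\times\cdots\times X_l, \tag{1.1}$$

where $l\ge2$, $A=(A_1,\dots,A_l)$ and $b$ are given, and each $X_i$ is either $R^{n_i}_+$ or $R^{n_i}$.

Wei [1] solves (1.1) by minimizing over all blocks independently and moving towards the result with a steplength $\alpha<1/(l-1)$. He proves that accumulation points are optimal, and suggests better steplengths, possibly one for each block, as a way to speed up the method. This raises the question of how much any such device can achieve.

The same iteration appears as diagonal quadratic approximation [2] and as an additive Schwarz method [4]. Let $\mu$ be the growth constant defined in Section 2. Analyses of the damped iteration and its relatives [3, 4] lead to $O(l\mu^{-1}\log(1/\varepsilon))$ rounds, with $l$ replaced by a degree of coupling for sparse problems. Nesterov's composite method [5] needs only $O(\sqrt{l/\mu}\,\log(1/\varepsilon))$ rounds on strongly convex problems, but it solves different subproblems. The momentum schemes of [6, 7] use exact block minimization, but at extrapolated points which need not be feasible. For unconstrained problems, optimal block steplengths are studied in [8] and subspace search with limited memory in [9]. We know of no earlier lower bound for feasible methods built on Wei's subproblems, and of no such method with a guarantee sublinear in $l$.

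In this paper we show that the optimal order for these methods is $\sqrt l\,\mu^{-1}\log(1/\varepsilon)$ when $\mu\le1/2$ and $\varepsilon\le1/4$. Thus the dependence on $l$ can be reduced to its square root, while the dependence on $\mu$ cannot be improved at all. The lower bound does not apply to methods which clip an infeasible point, solve subproblems at infeasible points, or alter the subproblems.

The example contains a chain of variables, as in Nesterov's lower bounds [11]. The chain is used here to confine a method to nearly convex combinations, which recalls the role of the simplex for the Frank–Wolfe method [12]. This leads to an extremal problem for polynomials with nonnegative coefficients. Barré, Taylor and d'Aspremont [10, Remark 3.3] observe that such polynomials give no acceleration on a positive interval. Our interval has a long negative part, and this produces the factor $\sqrt l$.

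Section 2 derives the class of methods. Section 3 proves the lower bound and its sharpness. Section 4 gives a modified algorithm which attains the optimal order on the general problem (1.1).

## 2. Derivation of the Class of Methods

For $x\in X$, the subproblems of [1] are

$$(P_i)\qquad \min_{z\in X_i}\ \Big\|b-\sum_{j\ne i}A_jx_j-A_iz\Big\|^2,\qquad i=1,\dots,l.$$

We write $\hat x=(\hat x_1,\dots,\hat x_l)$ for a vector of solutions. Algorithm A of [1] replaces $x$ by $x+\alpha(\hat x-x)$. Formula (4.1) of [1] replaces $x_i$ by $x_i+\lambda_i(\hat x_i-x_i)$. Both produce feasible points by affine combinations within each block, so we consider everything that can be produced in this way.

**Definition 2.1.** Given $x^0\in X$, put $U_i^0=\{x_i^0\}$ and

$$F^k=X\cap(U_1^k\times\cdots\times U_l^k),\qquad U_i^{k+1}=\operatorname{aff}\big(U_i^k\cup\{\hat x_i:\ x\in F^k\}\big). \tag{2.1}$$

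A *feasible subspace search method* is a method whose point after $k$ rounds lies in $F^k$.

The class allows block steplengths of any size and sign, momentum, and exact minimization over all earlier directions, as long as feasibility is kept. A method may know the whole problem in advance and may solve the subproblems at many points in each round.

Let $r^*$ be the optimal value and $X^*$ the solution set. Distances are measured by

$$\|h\|_D^2=\sum_i\|A_ih_i\|^2,\qquad D=\operatorname{diag}(A_i^TA_i).$$

We say that (1.1) has *growth constant* $\mu\in(0,1)$ if

$$r(x)-r^*\ge\frac\mu2\min_{x^*\in X^*}\|x-x^*\|_D^2\qquad(x\in X). \tag{2.2}$$

A sufficient condition is

$$A^TA\succeq\mu D. \tag{2.3}$$

When no growth is assumed, the error is compared with

$$\Delta=r(x^0)-r^*+\tfrac12\min_{x^*\in X^*}\|x^0-x^*\|_D^2. \tag{2.4}$$

Finally, put $L=l-1$, $q=1-\mu$ and $\Sigma=[-Lq,q]$. Let $\mathcal P_k$ be the convex hull of the polynomials $1,w,\dots,w^k$, and define

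$$\theta_k=\min_{P\in\mathcal P_k}\max_{w\in\Sigma}|P(w)|,\qquad 
\rho=\big(\sqrt{1+s^2}-s\big)^2,\qquad s=\frac{\mu\sqrt{l-1}}{l\sqrt{1-\mu}}. \tag{2.5}$$

For $l=2$ we have $\rho=1-\mu$. For fixed $l$ and small $\mu$, we have $\rho=1-2\mu\sqrt{l-1}/l+O(\mu^2)$.

## 3. Lower Bound Results

Three lemmas prepare the example. The first solves the extremal problem in (2.5) asymptotically.

**Lemma 3.1.** *We have $\theta_k\ge\rho^k$ for all $k$, and $\theta_k^{1/k}\to\rho$.*

*Proof.* Let $\Lambda$ be the union of the closed unit disc and the segment $[-L,-1]$. Put $\kappa=L/l^2$ and

$$\chi(\zeta)=1+2\kappa\frac{(\zeta-1)^2}{\zeta}.$$

The map $\zeta+1/\zeta$ takes the complement of $\Lambda$ conformally onto the complement of $[-L-1/L,2]$. Hence $\chi$ takes it onto the complement of $[-1,1]$. The Green function $g$ of $\Lambda$ with pole at infinity, extended by zero on $\Lambda$, therefore satisfies

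$$\cosh g(\zeta)=\frac{|\chi-1|+|\chi+1|}2=\kappa\,\frac{|\zeta-1|^2+|\zeta+L|\,|\zeta+1/L|}{|\zeta|}\qquad(|\zeta|\ge1). \tag{3.1}$$

Since $\chi(1/q)=1+2s^2$, we have $g(1/q)=2\operatorname{arsinh}s=-\log\rho$.

Let $P\in\mathcal P_k$ and $m=\max_\Sigma|P|$. The coefficients of $P$ are nonnegative, so $|P(q\zeta)|\le P(q)\le m$ on the unit disc. Thus $|P(q\zeta)|\le m$ on all of $\Lambda$. The Bernstein–Walsh inequality gives $|P(q\zeta)|\le me^{kg(\zeta)}$ everywhere. At $\zeta=1/q$ this reads $1\le m\rho^{-k}$, which proves the first assertion.

For the second, we check that $g(\zeta)\le g(|\zeta|)$. Fix $|\zeta|>1$ and differentiate the last numerator in (3.1) with respect to $\cos\arg\zeta$. The result is

$$|\zeta|\,(-2+y+1/y)\ge0,\qquad y=L|\zeta+1/L|\,/\,|\zeta+L|.$$

So the maximum on each circle is attained on the positive axis.

We now use a theorem of Bergweiler and Eremenko [13, Theorem 1 and Appendix]. Suppose that a compactly supported probability measure is symmetric about the real axis, and that its logarithmic potential $u$ satisfies $u(\zeta)\le u(|\zeta|)$. Then there are polynomials $f_n$ with positive coefficients and constants $C_n$ such that $u_n=(\deg f_n)^{-1}\log|f_n|+C_n$ converges to $u$ at every positive point, and $\limsup_n\max_Ku_n\le\max_Ku$ for every compact $K$.

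Apply this to the equilibrium measure of $\Lambda$, whose potential is $g$ plus a constant. The polynomials $f_n(w/q)/f_n(1/q)$ show that $\inf_k\theta_k^{1/k}\le\rho$. Since $\theta_{j+k}\le\theta_j\theta_k$, this infimum is the limit. ∎

**Lemma 3.2.** *There are at most $2k+1$ points $w_\alpha\in\Sigma$ and weights $\pi_\alpha>0$ with sum one such that $\sum_\alpha\pi_\alpha P(w_\alpha)^2\ge\theta_k^2$ for all $P\in\mathcal P_k$.*

*Proof.* For a probability measure $\pi$ on $\Sigma$, the integral $\int P^2d\pi$ is convex in $P$ and affine in the first $2k$ moments of $\pi$. Both range over compact convex sets. By the minimax theorem, some $\pi$ satisfies $\min_P\int P^2d\pi=\theta_k^2$. By Carathéodory's theorem, its moments are those of a measure with at most $2k+1$ atoms. ∎

The next lemma turns sign constraints on variables into sign constraints on coefficients. Let $G$ be the adjacency matrix of the path with vertices $0,\dots,k$. Let $e_0,\dots,e_k$ be the unit vectors and $\mathbf 1$ a vector of ones.

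**Lemma 3.3.** *For every $\delta>0$ there are $0<t<\min\{\delta,q/2\}$ and $\tau>0$ with the following property. If a real polynomial $P$ satisfies*

$$\deg P\le k,\qquad P(1)=1,\qquad tP(tG)e_0\ge-\tau\mathbf 1, \tag{3.2}$$

*then $P$ is within $\delta$ of a member of $\mathcal P_k$, uniformly on $\Sigma$.*

*Proof.* Let $C_j$ be the Chebyshev polynomials of the second kind. Their recurrence gives $C_j(G/2)e_0=e_j$ for $j\le k$. Put

$$V_j(w)=\frac{C_j(w/(2t))}{C_j(1/(2t))}.$$

The denominators are positive because $2t<1$. As $t\to0$, $V_j(w)\to w^j$ uniformly on $\Sigma$. Fix $t$ so that the difference is at most $\delta/2$ for every $j\le k$.

Write $P=\sum_{j\le k}p_jV_j$. Then (3.2) says that

$$\sum_jp_j=1,\qquad p_j\ge-\tau\,C_j(1/(2t))/t.$$

As $\tau\to0$, the distance from all such vectors $p$ to the unit simplex tends uniformly to zero. A sufficiently small $\tau$ gives the assertion. ∎

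We call a problem with initial point $x^0$ *$k$-regular* if $D$ is nonsingular, (2.3) holds, and at every $x\in F^{k-1}$ the solutions of the $(P_i)$ are also their unconstrained solutions.

**Theorem 3.4.** *Let $l\ge2$, $k\ge1$ and $\mu,\varepsilon\in(0,1)$. There is a $k$-regular problem (1.1) with $l$ sign-constrained blocks of at most $3k+2$ variables each, a strictly positive solution, $r^*=0$, and an initial point with $r(x^0)>0$, such that*

$$r(x)\ge(1-\varepsilon)\,\theta_k^2\,r(x^0)\ge(1-\varepsilon)\,\rho^{2k}\,r(x^0)\qquad\text{for every }x\in F^k. \tag{3.3}$$

*Proof.* Let $0<\delta<\theta_k$. Take $w_\alpha,\pi_\alpha$ from Lemma 3.2 and $t,\tau$ from Lemma 3.3. Define

$$H=\operatorname{diag}(w_\alpha)\oplus tG,\qquad Q=I-\frac{\mathbf 1\mathbf 1^T-I_l}{L}\otimes H.$$

The spectrum of $H$ lies in $\Sigma$. The eigenvalues of $Q$ are $1-h$ and $1+h/L$, where $h$ is an eigenvalue of $H$. Hence $Q\succeq\mu I$. The diagonal blocks of $Q$ are identity matrices.

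Choose $M>L(L^k+\delta)/\sqrt\mu$. Following the two parts of $H$, put

$$x_i^*=(M\mathbf 1,\ \tau\mathbf 1),\qquad \xi=\Big(\big(\sqrt{\pi_\alpha/(1-w_\alpha)}\big)_\alpha,\ te_0\Big),\qquad x_i^0=x_i^*+\xi$$

for every $i$. Let $A=Q^{1/2}$ and $b=Ax^*$. Then $D=I$, condition (2.3) holds, and $r(x)=\frac12(x-x^*)^TQ(x-x^*)$.

We claim that for $j\le k$, every point of $U_i^j$ has the form

$$x_i=x_i^*+P_i(H)\xi,\qquad \deg P_i\le j,\qquad P_i(1)=1. \tag{3.4}$$

This is clear for $j=0$. Suppose it holds for some $j<k$, and let $x\in F^j$. Since the second part of $x_i$ is nonnegative, each $P_i$ satisfies (3.2). In particular $|P_i|\le L^k+\delta$ on $\Sigma$.

The unconstrained solution of $(P_i)$ is

$$x_i^*+H\,\frac1L\sum_{i'\ne i}P_{i'}(H)\xi. \tag{3.5}$$

Its first part is positive by the choice of $M$. Its second part is at least $\tau(1-2t)\mathbf 1>0$, because $G$ is nonnegative with row sums at most two. So (3.5) is the unique solution of $(P_i)$. It has the form (3.4) with degree at most $j+1$, and affine combinations preserve this form. This proves the claim and also $k$-regularity.

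Now let $x\in F^k$ and $P=l^{-1}\sum_iP_i$. By Lemma 3.3 and convexity, $P$ is within $\delta$ of $\mathcal P_k$. The vectors with $l$ equal blocks form an invariant subspace of $Q$. Projecting $x-x^*$ onto it and using Lemma 3.2, we obtain

$$r(x)\ge\frac l2\,\xi^TP(H)(I-H)P(H)\xi\ge\frac l2\sum_\alpha\pi_\alpha P(w_\alpha)^2\ge\frac l2(\theta_k-\delta)^2.$$

On the other hand, $r(x^0)=\frac l2(1+t^2)\le\frac l2(1+\delta^2)$. A sufficiently small $\delta$, together with Lemma 3.1, gives (3.3). ∎

In this example no constraint is active at the solution or in any subproblem. The slowdown comes entirely from the requirement that the iterates be feasible. Within the class of the example, the bound is exact for every $k$.

**Theorem 3.5.** *Fix $l$, $\mu$ and $k\ge1$. Over all $k$-regular problems with $r(x^0)>r^*$,*

$$\sup\ \inf_{x\in F^k}\frac{r(x)-r^*}{r(x^0)-r^*}=\theta_k^2=\rho^{2k+o(k)}.$$

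*Proof.* By Theorem 3.4 and Lemma 3.1, only the upper bound by $\theta_k^2$ remains.

Let $Q=D^{-1/2}A^TAD^{-1/2}$. The matrix $Q-\mu I$ is positive semidefinite with diagonal blocks $qI$, so it is at most $lqI$. Hence the spectrum of $I-Q$ lies in $\Sigma$.

Let $x^{(0)}=x^0,\dots,x^{(k)}$ be the undamped iterates, in which $x$ is replaced by $\hat x$. Let $\tilde x$ be the unconstrained minimizer of $r$. By regularity,

$$D^{1/2}(x^{(j)}-\tilde x)=(I-Q)^jD^{1/2}(x^0-\tilde x).$$

If $\sum p_jw^j$ attains $\theta_k$, then $x=\sum p_jx^{(j)}$ lies in $F^k$ and

$$r(x)-r(\tilde x)\le\theta_k^2\,\big(r(x^0)-r(\tilde x)\big).$$

Since $\theta_k\le1$ and $r^*\ge r(\tilde x)$, the inequality remains true with $r^*$ in place of $r(\tilde x)$. ∎

## 4. Modification of the Algorithm and Applications

The polynomial argument above fails when subproblem constraints become active. We now give one algorithm which attains the order of Theorem 3.4 in all cases. Its three-sequence form follows accelerated gradient methods [11, 15], but it uses only the subproblems $(P_i)$ and convex combinations.

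Let $\omega\ge2$ satisfy

$$\|Ah\|^2\le\omega\|h\|_D^2\qquad\text{for all }h. \tag{4.1}$$

By the Cauchy–Schwarz inequality, $\omega=l$ is always admissible. So is any $\omega\ge2$ such that every row of $A$ meets at most $\omega$ blocks. Put

$$\eta=\frac1\omega,\quad\beta=\frac1{2\sqrt\omega},\quad a_k=\min\Big\{\frac{k+2}{4\omega},\beta\Big\}\ \ (k\ge-1),\quad c_k=\omega a_{k-1}^2,\quad\sigma_k=\frac{a_k(1-a_k)}{c_k}.$$

**Algorithm B:**

Given $x^0\in X$, set $u^0=x^0$. For $k=0,1,\dots$ perform the following steps.

(i) Set $v^k=(u^k+\sigma_kx^k)/(1+\sigma_k)$. Solve the subproblems $(P_i)$ at $v^k$ to obtain $\hat v^k$.

(ii) Set $u^{k+1}=v^k+\eta(\hat v^k-v^k)$ and $x^{k+1}=(1-a_k)x^k+a_k\hat v^k$.

All of $x^k,u^k,v^k$ lie in $F^k$. Each round has the same subproblems to solve as a round of Algorithm A, and $\mu$ is not needed. For $k\ge0$ the parameters satisfy

$$c_{k+1}\eta=a_k^2,\qquad 0\le c_{k+1}-c_k\le a_k/2,\qquad \sigma_k\ge2a_k\ge\eta. \tag{4.2}$$

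Here we used $0\le a_k-a_{k-1}\le1/(4\omega)$, $c_k\le1/4$ and $1/(2\omega)\le a_k<1/2$.

For the analysis we identify $x$ with $(A_1x_1,\dots,A_lx_l)$ in the product of the ranges of the $A_i$. The norm $|\cdot|$ of this space is $\|\cdot\|_D$, and $X$ becomes a closed convex set $K$. The function $f=r-r^*$ is quadratic, with Hessian $0\preceq Q\preceq\omega I$. We write $|h|_Q^2=\langle h,Qh\rangle$.

In these variables $\hat v$ is the projection of $v-\nabla f(v)$ onto $K$. We use Fukushima's regularized gap function [14],

$$W(v)=\max_{z\in K}\Big\{\langle\nabla f(v),v-z\rangle-\tfrac12|z-v|^2\Big\}.$$

For $v\in K$, put $d=\hat v-v$ and $\nu=-\nabla f(v)-d$. The projection property gives

$$\langle\nu,z-\hat v\rangle\le0\ \ (z\in K),\qquad\langle\nu,d\rangle\ge0,\qquad W(v)=\langle\nu,d\rangle+\tfrac12|d|^2. \tag{4.3}$$

**Lemma 4.1.** *For $v\in K$ and every $h$,*

$$-\tfrac12|h|^2\le W(v+h)-W(v)+\langle\nu+Qd,h\rangle\le\tfrac12|Qh|^2. \tag{4.4}$$

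*Moreover,*

$$W(v+\eta d)\le W(v)-\eta\langle\nu,d\rangle-\tfrac\eta2|d|_Q^2,\qquad f(v+\eta d)\le f(v)-\eta W(v). \tag{4.5}$$

*Proof.* The value $W(v+h)$ is the maximum over $z\in K$ of

$$\langle\nu+d-Qh,\ z-v-h\rangle-\tfrac12|z-v-h|^2.$$

At $z=\hat v$ this equals $W(v)-\langle\nu+Qd,h\rangle+|h|_Q^2-\frac12|h|^2$, which gives the left inequality.

For the right one, use $\langle\nu,z-v-h\rangle\le\langle\nu,d-h\rangle$ and maximize the other terms over all $z$. The result is $\langle\nu,d-h\rangle+\frac12|d-Qh|^2$, as required.

Taking $h=\eta d$ and using $\eta|Qd|^2\le|d|_Q^2$ gives the first part of (4.5). The second follows by expanding $f$ and using $\eta|d|_Q^2\le|d|^2$. ∎

Put $p^k=x^k-v^k$, and define the nonnegative quantities

$$E_k=c_kW(u^k)+f(x^k)+\tfrac14|x^k-u^k|^2,\qquad \Gamma_k=\tfrac12W(v^k)+\tfrac12|p^k|_Q^2+\tfrac14|p^k|^2.$$

**Lemma 4.2.** *We have $E_0\le\frac{17}{16}f(x^0)$ and $E_{k+1}\le E_k-a_k\Gamma_k$.*

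*Proof.* By (4.5), $W(x^0)\le\omega f(x^0)$. Since $c_0=1/(16\omega)$, the first bound follows.

For the second, omit the index $k$, mark the index $k+1$ by $+$, and write $W=W(v)$. We have

$$u=v-\sigma p,\qquad u^+=v+\eta d,\qquad x^+=v+(1-a)p+ad.$$

Lemma 4.1, the identities $c^+\eta=a^2$ and $c\sigma=a(1-a)$, and the expansion of $f$ at $v$ give

$$\begin{aligned}
c^+W(u^+)&\le c^+W-a^2\langle\nu,d\rangle-\tfrac12a^2|d|_Q^2,\\
-cW(u)&\le-cW-a(1-a)\langle\nu+Qd,p\rangle+\tfrac12a\sigma|p|^2,\\
f(x^+)-f(x)&=-a\langle\nu+d,d-p\rangle+\tfrac12a^2|d|_Q^2+a(1-a)\langle Qd,p\rangle-a(1-\tfrac a2)|p|_Q^2.
\end{aligned}$$

On adding these, the terms in $|d|_Q^2$ and $\langle Qd,p\rangle$ cancel. The terms containing $\nu$ sum to

$$-a\langle\nu,d\rangle-a^2\langle\nu,\hat v-x\rangle\le-a\langle\nu,d\rangle,$$

because $x\in K$. By (4.2) and (4.3), the sum of the three right-hand sides is at most

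$$-\tfrac a2W-\tfrac a2|p|_Q^2-\tfrac a2|d|^2+a\langle d,p\rangle+\tfrac12a\sigma|p|^2. \tag{4.6}$$

Next, $x-u=(1+\sigma)p$ and $x^+-u^+=(1-a)p+(a-\eta)d$. Since $|a-\eta|\le a$, convexity gives $|x^+-u^+|^2\le(1-a)|p|^2+a|d|^2$. Hence

$$\tfrac14|x^+-u^+|^2-\tfrac14|x-u|^2\le\tfrac a4|d|^2-\tfrac14(a+2\sigma+\sigma^2)|p|^2.$$

Add this to (4.6) and use $-\frac14|d|^2+\langle d,p\rangle\le|p|^2$. The resulting coefficient of $|p|^2$ is

$$\tfrac34a-\tfrac12\sigma+\tfrac14\sigma(2a-\sigma)\le-\tfrac14a,$$

because $\sigma\ge2a$. This proves the lemma. ∎

Let $k_0=\lceil2\sqrt\omega\,\rceil-1$. For $k\ge k_0$ we have $a_k=\beta$, $c_k=1/4$ and $\sigma_k=\sigma=4\beta(1-\beta)$. Note that $\eta=4\beta^2\le\sigma\le1$.

**Lemma 4.3.** *For $j\ge k_0$ and every solution $x^*$,*

$$\beta\sum_{k\ge j}E_k\le\tfrac54|x^j-x^*|^2+10E_j. \tag{4.7}$$

*Proof.* We first bound the sum of the values $f(v^k)$. Put $y=(\beta u+\sigma x)/(\beta+\sigma)$. Direct substitution gives

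$$y^+=y+\gamma d,\qquad\gamma=\frac{4\beta}{5-4\beta}\in\Big[\frac{4\beta}5,\frac12\Big],\qquad y=v+\lambda p,\qquad\lambda=\frac{\sigma(1-\beta)}{\beta+\sigma}\in(0,1).$$

By (4.3) and the convexity of $f$,

$$\langle\hat v-x^*,d\rangle\le\langle\nabla f(v),x^*-\hat v\rangle\le-f(v)+\langle\nu,d\rangle+|d|^2.$$

Since $y=\hat v-d+\lambda p$, it follows that

$$\langle y-x^*,d\rangle\le-f(v)+\langle\nu,d\rangle+\tfrac14|d|^2+|p|^2.$$

Therefore

$$\tfrac12|y^+-x^*|^2-\tfrac12|y-x^*|^2\le\gamma\big(-f(v)+W(v)+|p|^2\big)\le\gamma\big(-f(v)+4\Gamma\big).$$

Lemma 4.2 gives $\beta\sum_{k\ge j}\Gamma_k\le E_j$. Also $|y-x|^2\le|x-u|^2/9\le4E/9$. Summation now yields

$$\beta\sum_{k\ge j}f(v^k)\le\tfrac58|y^j-x^*|^2+4E_j\le\tfrac54|x^j-x^*|^2+5E_j. \tag{4.8}$$

In particular $f(v^k)\to0$. By (4.5), also $f(u^k)\to0$.

We next pass from $v^k$ to $x^k$. We have

$$\begin{aligned}
f(u^+)&\ge f(v)-\eta\langle\nu+d,d\rangle\ge f(v)-2\eta W(v),\\
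f(u)&=f(v)-\sigma\langle\nabla f(v),p\rangle+\tfrac12\sigma^2|p|_Q^2,\\
f(x)&=f(v)+\langle\nabla f(v),p\rangle+\tfrac12|p|_Q^2.
\end{aligned}$$

Eliminating the inner product and using $\eta\le\sigma\le1$, we obtain

$$f(x)\le f(v)+\frac{f(u^+)-f(u)}\sigma+2W(v)+|p|_Q^2.$$

Furthermore $E_k\le\frac14W(u^k)+f(x^k)+|p^k|^2$, and $W(u^{k+1})\le W(v^k)$ by (4.5). The telescoping terms have sum $-f(u^j)/\sigma\le0$. Hence

$$\sum_{k\ge j}E_k\le E_j+\sum_{k\ge j}\big(f(v^k)+\tfrac92\Gamma_k\big).$$

Multiply by $\beta<1/2$ and use (4.8) to obtain (4.7). ∎

**Theorem 4.4.** *For every problem (1.1) satisfying (4.1), every $x^0\in X$ and every $k\ge1$, Algorithm B gives*

$$r(x^k)-r^*\le\min\Big\{\frac{17}{16},\ \frac{128\sqrt\omega}{k}\Big\}\,\Delta. \tag{4.9}$$

*If (2.2) also holds, then*

$$r(x^k)-r^*\le3\exp\Big(-\frac{\mu k}{68\sqrt\omega}\Big)\big(r(x^0)-r^*\big). \tag{4.10}$$

*Proof.* Since $E_k$ is nonincreasing, (4.7) implies

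$$E_{j+N}\le\frac{2\sqrt\omega}{N+1}\Big(\tfrac54|x^j-x^*|^2+10E_j\Big)\qquad(j\ge k_0,\ N\ge0). \tag{4.11}$$

We have $\sum_{k<k_0}a_k\le1$ and $|d-p|^2\le8\Gamma$. The Cauchy–Schwarz inequality and Lemma 4.2 therefore give $|x^{k_0}-x^0|^2\le8E_0$.

Take $j=k_0$ and a solution $x^*$ nearest to $x^0$. The bracket in (4.11) is then at most

$$\tfrac52|x^0-x^*|^2+30E_0\le32\Delta.$$

This gives $E_k\le128\sqrt\omega\,\Delta/k$ for $k\ge2k_0$. The bound $E_k\le\frac{17}{16}\Delta$ holds for all $k$, and it covers the range $k<2k_0<4\sqrt\omega$. Since $f(x^k)\le E_k$, (4.9) follows.

Under (2.2), choose $x^*$ nearest to $x^j$, so that $|x^j-x^*|^2\le2E_j/\mu$. Then (4.11) gives

$$E_{j+N}\le\frac{25\sqrt\omega}{\mu(N+1)}E_j.$$

For $N=\lfloor68\sqrt\omega/\mu\rfloor$ this factor is below $1/e$, and $k_0/N<0.03$. Hence $E_k\le e^{1.03-k/N}E_0$ for all $k$. Since $\frac{17}{16}e^{1.03}<3$, (4.10) follows. ∎

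The two main theorems together determine the optimal order.

**Corollary 4.5.** *Let $l\ge2$.*

*(a) Let $0<\mu\le1/2$ and $0<\varepsilon\le1/4$. Let $k^*$ be the least number of rounds in which a feasible subspace search method reduces $r-r^*$ by the factor $\varepsilon$ on all $l$-block problems satisfying (2.2). Then*

$$\frac{\sqrt l}{12\mu}\log\frac1\varepsilon\ \le\ k^*\ \le\ \Big\lceil\frac{68\sqrt l}{\mu}\log\frac3\varepsilon\Big\rceil.$$

*(b) For $k\ge1$, over all $l$-block problems and feasible initial points with $\Delta>0$,*

$$\frac1{30}\min\Big\{1,\frac{\sqrt l}k\Big\}\ \le\ \sup\ \inf_{x\in F^k}\frac{r(x)-r^*}\Delta\ \le\ 128\min\Big\{1,\frac{\sqrt l}k\Big\}.$$

*Proof.* The upper bounds are Theorem 4.4 with $\omega=l$.

For $\mu\le1/2$ we have $s\le\sqrt2\,\mu/\sqrt l$ and $\rho\ge e^{-2s}$. Theorem 3.4 therefore gives a problem with

$$r(x)\ge0.9\,e^{-6\mu k/\sqrt l}\,r(x^0)\qquad(x\in F^k).$$

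This proves (a). For (b), take $\mu=\min\{1/2,\sqrt l/(6k)\}$. In this example $\Delta\le(1+1/\mu)r(x^0)\le3r(x^0)/(2\mu)$. Hence $r(x)\ge0.6\,\mu\Delta/e\ge\mu\Delta/5$ on $F^k$. ∎

We close with two applications.

*Constant steplengths.* Use the matrix $Q$ of Theorem 3.4 with $H=\operatorname{diag}(-Lq,q)$, free variables, and an initial error with equal blocks and equal residual in the two modes. A step of Algorithm A multiplies these modes by $1-\alpha(1+Lq)$ and $1-\alpha\mu$. For every $\alpha$ and $\mu\le1/2$, the larger modulus is at least

$$\frac{lq}{2+(l-2)q}\ge\Big(1+\frac{4\mu}l\Big)^{-1}.$$

So every constant steplength needs $\Omega(l\mu^{-1}\log(1/\varepsilon))$ rounds for $\varepsilon\le1/4$. Algorithm B gains a factor of order $\sqrt l$ over this, and by Corollary 4.5 no feasible subspace search method gains more.

*Sparse problems.* Suppose that every row of $A$ meets at most $\omega$ blocks, where $\omega$ is an integer with $2\le\omega\le l$. This is the setting of [2, 3]. Both parts of Corollary 4.5 then hold with $\omega$ in place of $l$. The upper bounds are Theorem 4.4. For the lower bounds, take the example with $\omega$ blocks and append $l-\omega$ uncoupled blocks, started at their solutions.

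We have not determined the exact convergence factor when subproblem constraints become active, nor whether steplengths without memory can attain the optimal order in that case.
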